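# Normal Lines to Boundaries of Domination Sets and Subdifferentials of Scalarization Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limiting subdifferential of the scalarization function $\varphi_{A,k}$ can be read off the limiting normal cone to the boundary of the domination set $A$. This cone need not be symmetric. We ask whether it must contain a line, and what its lines determine.

Let $A\subset\mathbb R^m$ be closed with $A+(0,\infty)k\subseteq\operatorname{int}A$. Then $\varphi_{A,k}$ is Lipschitz around a point where it is finite if and only if no such line is orthogonal to $k$. If the function is differentiable almost everywhere near the point, every locally extreme point of its subdifferential is a limit of gradients and therefore spans such a line.

Our main theorem needs no direction $k$: the limiting normal cone to a topological curve or surface of positive codimension in $\mathbb R^m$, however wild, contains a line at every point. Lines can be absent for general solid planar sets and for continuous graphs over $\ell_2$. General topological hypersurfaces of $\mathbb R^m$, $m\ge4$, are left open.

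**Key Words:** Limiting normal cone, nonlinear scalarization, qualification conditions, topological surfaces, location problems.

**Mathematics subject classifications (MSC 2020):** 49J52, 49J53, 90C29

## 1 Introduction

Let $A$ be a closed, nonempty, proper subset of $\mathbb R^m$, and let $k\neq0$ satisfy
$$A+(0,\infty)k\subseteq\operatorname{int}A.\tag{1}$$
The scalarization function of Gerth and Weidner [6] is
$$\varphi_{A,k}(y):=\inf\{t\in\mathbb R: y\in tk-A\}.$$
Suppose that it is finite at $\bar y$, and put $a:=\varphi_{A,k}(\bar y)k-\bar y$. Bao, Tammer and Hillmann [1, Proposition 3.1] computed its subdifferential from the normal cone to the *boundary* of $A$:
$$\partial_L\varphi_{A,k}(\bar y)=\{y^*:\langle y^*,k\rangle=1,\ -y^*\in N_L(a;\operatorname{bd}A)\}.\tag{2}$$
For the function $\varphi$ attached to a variable domination structure, their conditions (24) and (26) read
$$D^*_L\varphi(\bar y)(0)\cap k^\perp=\{0\},\tag{3}$$
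$$D^*_L\varphi(\bar y)(0)\cap\big(-D^*_L\varphi(\bar y)(0)\big)\cap k^\perp=\{0\}.\tag{4}$$
Condition (3) excludes rays of normals, whereas (4) excludes only full lines.

The normal cone to a smooth boundary is a line. In [1, Examples 3.4 and 3.5] the cones at the corners are not symmetric, but they still contain lines. This suggests a question. *Must $N_L(a;\operatorname{bd}A)$ contain a line, and what do its lines determine?* We prove the following in finite dimensions.

**(A)** Under (1), the lines alone decide whether $\varphi_{A,k}$ is locally Lipschitz. Hence (3) and (4) are equivalent for a fixed domination set. For variable structures they differ (Theorem 3.1, Corollary 3.2, Example 3.3).

**(B)** For a continuous, almost everywhere differentiable function, every *locally* extreme point of the limiting subdifferential is a limit of gradients. For $\varphi_{A,k}$ under (1), each such point spans a normal line (Theorem 3.4, Corollary 3.5).

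**(C)** The limiting normal cone to a topological manifold of dimension one or two and positive codimension contains a line at every point (Theorem 4.7). This covers every domination set with manifold boundary for two or three criteria, with no assumption like (1).

We know of no earlier version of these results. The closest work is the following.

— Rockafellar [14] showed that the Clarke tangent cone to a *Lipschitz* manifold is a subspace. On such a manifold, Rademacher's theorem supplies normal lines. Under (1), one line also comes from the extremal principle [11, Chapter 2], since the two sides of the boundary can be pushed apart. In (C) we assume neither tangent planes nor such a separation. The proof uses a degree argument instead.

— The Lipschitz criteria of Rockafellar [13] and Mordukhovich [11, Chapter 4], and their specialization [1, Corollary 3.3], test all normals. Result (A) tests only those seen from both sides. Its proof combines the penalization behind the extremal principle with the doubling of variables familiar from [4].

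— Clarke's gradient formula [3, Theorem 2.5.1] shows that the extreme points of the *convex hull* of the subdifferential of a Lipschitz function are limits of gradients. Result (B) localizes this in the dual variable, by means of the Pasch–Hausdorff envelope [15, Chapter 9]. It thus restricts sets which can otherwise have very general shapes; see Henrion [8] and Daniilidis, Deville and Tapia-García [5].

— Level sets of co-Lipschitz functions on the Euclidean plane were analyzed by Johnson, Lindenstrauss, Preiss and Schechtman [9] and by Randrianantoanina [12], using the path lifting of [2, Lemma 4.4]. Lemmas 4.1–4.4 adapt ideas of this kind to a whole family of functions on an arbitrary surface.

Section 2 collects the tools. Results (A) and (B) are proved in Section 3, and (C) in Section 4. Section 5 gives a consequence for location problems.

## 2 Preliminaries

### 2.1 Normals and subgradients

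Except in Example 4.10, spaces are Euclidean, with norm $|\cdot|$, distance $d$ and closed balls $\mathbb B_r(x)$. We write $\widehat N,\widehat\partial$ for regular (Fréchet) normals and subgradients, and $N_L,\partial_L$ for the limiting ones. For a continuous function $\psi$ put
$$\partial_L^+\psi:=-\partial_L(-\psi),\qquad D_L^*\psi(y)(0):=\{y^*:(y^*,0)\in N_L((y,\psi(y));\operatorname{gph}\psi)\}.$$
Let $\overline\nabla\psi(y)$ be the closed set of all limits of gradients $\nabla\psi(y_j)$ with $y_j\to y$. It lies in $\partial_L\psi(y)\cap\partial^+_L\psi(y)$.

We use these facts about a closed set $\Omega$ [15, Chapters 6 and 8].

- The mapping $N_L(\cdot;\Omega)$ has closed graph and is nontrivial at boundary points.
- Limiting normals are limits of proximal normals.
- If a finite convex function $\Psi$ has a local minimum over $\Omega$ at $x$, then $0\in\partial\Psi(x)+N_L(x;\Omega)$ (Fermat's rule).

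For a closed set $A$ put $\widetilde A:=\mathbb R^m\setminus\operatorname{int}A$.

**Lemma 2.1.** *For $a\in\operatorname{bd}A$ one has $N_L(a;\operatorname{bd}A)=N_L(a;A)\cup N_L(a;\widetilde A)$.*

*Proof.* An open ball misses $\operatorname{bd}A$ if and only if it misses $A$ or misses $\widetilde A$. It can touch the set it misses only at points of $\operatorname{bd}A$. This proves the formula for proximal normals, and we pass to limits. □

We call the elements of $N_L(a;A)\cap\big(-N_L(a;\widetilde A)\big)$ **two-sided normals**. Each nonzero one spans a line in $N_L(a;\operatorname{bd}A)$.

### 2.2 Scalarization

Assume (1), and let $\varphi=\varphi_{A,k}$ be finite at $\bar y$. By [7, Theorem 2.3.1], $\varphi$ is finite and continuous near $\bar y$. Its epigraph, hypograph and graph are the preimages of $A$, $\widetilde A$ and $\operatorname{bd}A$ under the linear surjection $(y,t)\mapsto tk-y$.

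Normals to $A$ are nonpositive on $k$, and normals to $\widetilde A$ are nonnegative on $k$. With $a=\varphi(\bar y)k-\bar y$, Lemma 2.1 therefore yields (2) and
$$\begin{aligned}\partial_L^+\varphi(\bar y)&=\{y^*\in N_L(a;\operatorname{bd}A):\langle y^*,k\rangle=1\},\\ D_L^*\varphi(\bar y)(0)&=\big(-N_L(a;\operatorname{bd}A)\big)\cap k^\perp.\end{aligned}\tag{5}$$

### 2.3 Topological tools

We need the Jordan–Schoenflies theorem, the Borsuk–Ulam theorem, the Brouwer degree, and three further classical facts [10, 16].

**(T1)** If a closed subset of a closed disc separates two points of the disc, then one of its components does.

**(T2)** In a locally compact, locally connected metric space, connected open sets are arcwise connected. If such a space contains no simple triod (a copy of the letter Y), every point has a neighborhood which is a point or an arc.

**(T3)** Every point of a topological surface $S\subset\mathbb R^3$ has arbitrarily small open neighborhoods $W$ such that $W\setminus S$ has exactly two components, each containing $S\cap W$ in its closure. This local Jordan–Brouwer theorem follows from Alexander duality and needs no tameness.

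## 3 Two-sided normals and scalarization functions

We first show that two-sided normals detect all directions in which $A$ is epi-Lipschitz.

**Theorem 3.1.** *Let $A\subset\mathbb R^m$ be closed and satisfy (1). For $a\in\operatorname{bd}A$ and $w\ne0$, the following are equivalent.*

(i) *$\langle\xi,w\rangle<0$ for every nonzero two-sided normal $\xi$ at $a$.*

(ii) *For some $\delta>0$, one has $x+sw'\in A$ whenever $x\in A\cap\mathbb B_\delta(a)$, $s\in[0,\delta]$ and $w'\in\mathbb B_\delta(w)$.*

(iii) *$\langle\xi,w\rangle<0$ for every nonzero $\xi\in N_L(a;A)$.*

*In particular, a nonzero two-sided normal exists at $a$.*

*Proof.* Under (ii), regular normals near $a$ satisfy $\langle\xi,w\rangle\le-\delta|\xi|$. This gives (iii), which trivially implies (i).

Suppose that (ii) fails. Then there are $x_j\in A$ with $x_j\to a$, numbers $s_j\in(0,1)$ with $s_j\to0$, and $w_j\to w$ such that $x_j+s_jw_j\notin A$. Choose $\tau_j\in(0,s_j)$ with $y_j:=x_j+\tau_jk+s_jw_j\notin A$.

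By (1), the compact set $(A\cap\mathbb B_1(x_j))+\tau_jk$ has distance $\eta_j>0$ from $\widetilde A$. Fix $L_j>\max\{1,s_j/\eta_j\}$, and minimize the convex function
$$\Psi_j(x,y,s):=s+L_j|y-x-\tau_jk-sw_j|+\sqrt{s_j}\,|x-x_j|$$
over $A\times\widetilde A\times[0,\infty)$, where it is coercive. Since $\Psi_j(x_j,y_j,s_j)=s_j$, a minimizer $(x_j',y_j',s_j')$ satisfies
$$s_j'\le s_j,\qquad |x_j'-x_j|\le\sqrt{s_j},\qquad |y_j'-x_j'-\tau_jk-s_j'w_j|\le s_j/L_j<\eta_j.$$
Thus $x_j',y_j'\to a$, and $s_j'>0$ by the definition of $\eta_j$.

Fermat's rule now provides $\zeta_j$ with
$$\langle\zeta_j,w_j\rangle=1,\qquad-\zeta_j\in N_L(y_j';\widetilde A),\qquad d(\zeta_j,N_L(x_j';A))\le\sqrt{s_j}.$$
Since $|\zeta_j|\ge1/|w_j|$, every cluster point $\xi$ of $\zeta_j/|\zeta_j|$ is a two-sided unit normal. It satisfies $\langle\xi,w\rangle\ge0$, so (i) fails.

Finally, if no nonzero two-sided normal existed, (iii) would hold for both $w$ and $-w$. This contradicts $N_L(a;A)\ne\{0\}$. □

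**Corollary 3.2.** (a) *A real function $\psi$, continuous near $\bar y\in\mathbb R^n$, is Lipschitz around $\bar y$ if and only if $D_L^*\psi(\bar y)(0)$ contains no line.*

(b) *In the setting of Section 2.2, the following are equivalent: $\varphi$ is Lipschitz around $\bar y$; no line in $N_L(a;\operatorname{bd}A)$ is orthogonal to $k$; condition (3); condition (4).*

*Proof.* (a) For Lipschitz $\psi$ the cone is $\{0\}$. For the converse, we may assume that $\psi$ is continuous on $\mathbb R^n$. Apply Theorem 3.1 to $\operatorname{epi}\psi$ with $w=k=(0,1)$. All normals are nonpositive on $w$, and a nonzero two-sided normal orthogonal to $w$ would give a line in $D_L^*\psi(\bar y)(0)$. So (i) holds, and (ii) gives $\psi(y')\le\psi(y)+|y'-y|/\delta$ near $\bar y$.

(b) Combine (a) with (5). □

For a variable domination structure $C$, the function considered in [1] is $\varphi(y)=\inf\{t:y\in tk-C(y)\}$. Part (a) applies wherever this function is finite and continuous, but (3) and (4) are no longer equivalent.

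**Example 3.3.** In $\mathbb R^2$ let $k=(0,1)$,
$$\theta(y)=\sqrt{\max\{0,y_1+|y_2|\}},\qquad C(y)=\{z:z_2\ge-\theta(y)\}.$$
Then $\varphi(y)=y_2-\theta(y)$, and $D_L^*\varphi(0)(0)=D^*_L\theta(0)(0)$.

All regular subgradients of $\theta$ lie in $\{v:|v_2|\le v_1\}$, and $(1/(2\sqrt t),0)$ is one at $(t,0)$ for $t>0$. All regular supergradients are multiples of $(1,\pm1)$. By Lemma 2.1, the cone $D_L^*\varphi(0)(0)$ contains $(1,0)$ but not $(-1,0)$. Hence (4) holds and (3) fails.

We next identify individual subgradients which span normal lines. Call $p\in K$ **locally extreme** in $K$ if it is an extreme point of $\operatorname{conv}(K\cap\mathbb B_\rho(p))$ for some $\rho>0$. Such a point may lie in the interior of $\operatorname{conv}K$.

**Theorem 3.4.** *Let $\psi$ be continuous and almost everywhere differentiable near $\bar y\in\mathbb R^n$. Then every locally extreme point of $\partial_L\psi(\bar y)$ belongs to $\overline\nabla\psi(\bar y)$.*

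*Proof.* Put $K=\partial_L\psi(\bar y)$. After subtracting a linear function, assume that $0\in K$ is extreme in $\operatorname{conv}(K\cap\mathbb B_\rho(0))$. Take $y_j\to\bar y$ and $p_j\in\widehat\partial\psi(y_j)$ with $p_j\to0$. For suitable $r_j,\varepsilon_j\downarrow0$, the functions
$$f_j(z):=\frac{\psi(y_j+r_jz)-\psi(y_j)}{r_j}$$
satisfy $f_j(0)=0$ and $f_j\ge-\varepsilon_j$ on $\mathbb B_3(0)$. Define the $\rho$-Lipschitz functions
$$g_j(v):=\min_{|z|\le3}\big(f_j(z)+\rho|v-z|\big).$$
Then $-\varepsilon_j\le g_j(v)\le\rho|v|$. For $|v|<1$ and large $j$, every minimizer satisfies $|z|\le2+\varepsilon_j/\rho<3$.

Let $\Omega_j$ be the set of points of the open unit ball at which both $f_j$ and $g_j$ are differentiable. It has full measure. Let $v\in\Omega_j$, with minimizer $z$. For small $h$,
$$f_j(z+h)-f_j(z)\ge g_j(v+h)-g_j(v),$$
so
$$\nabla g_j(v)\in\widehat\partial\psi(y_j+r_jz).\tag{6}$$
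Moreover, $f_j(z)+\rho|\cdot-z|$ touches $g_j$ from above at $v$. Hence $z\neq v$ implies $|\nabla g_j(v)|=\rho$.

Let $G$ be the compact set of all cluster points of sequences $\nabla g_j(v_j)$ with $v_j\in\Omega_j$. By (6), $G\subseteq K\cap\mathbb B_\rho(0)$.

If $0\notin\operatorname{conv}G$, there are a unit vector $w$ and $\delta>0$ with $\langle\nabla g_j,w\rangle\le-\delta$ on $\Omega_j$ for large $j$. Fubini's theorem and continuity then give $g_j(w/2)\le g_j(0)-\delta/2\le-\delta/2$. This contradicts $g_j\ge-\varepsilon_j$.

Thus $0\in\operatorname{conv}G$, and extremality forces $0\in G$. Along a subsequence we have $\nabla g_j(v_j)\to0$. The corresponding minimizers eventually equal $v_j$, and (6) becomes $\nabla g_j(v_j)=\nabla\psi(y_j+r_jv_j)$. □

**Corollary 3.5.** (a) *In the setting of Section 2.2, let $\varphi$ be differentiable almost everywhere near $\bar y$. Then every locally extreme point of $\partial_L\varphi(\bar y)$ spans a line in $N_L(a;\operatorname{bd}A)$.*

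(b) *If $\psi$ is Lipschitz around $\bar y\in\mathbb R^n$, every connected component $K_0$ of $\partial_L\psi(\bar y)$ satisfies*
$$K_0\subseteq\operatorname{conv}\big(K_0\cap\overline\nabla\psi(\bar y)\big).$$

*Proof.* Part (a) follows from Theorem 3.4, (2) and (5).

For (b), write $K_0$ as a decreasing intersection of relatively open and closed subsets $K_i$ of the compact set $\partial_L\psi(\bar y)$. The extreme points of $\operatorname{conv}K_i$ are locally extreme in $\partial_L\psi(\bar y)$. Hence $K_i\subseteq\operatorname{conv}(K_i\cap\overline\nabla\psi(\bar y))$. Pass to the limit using Carathéodory's theorem. □

## 4 Boundaries without a scalarization direction

We now drop (1) and argue by contradiction. The standing assumptions in Lemmas 4.1–4.6 are:

- $m\ge3$ and $S\subset\mathbb R^m$ is closed;
- the point $a\in S$ has a neighborhood in $S$ homeomorphic to the plane;
- $N_L(a;S)$ contains no line.

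The set $I$ of unit vectors in $N_L(a;S)$ is then nonempty, compact and disjoint from $-I$. On the unit sphere put
$$\omega(e):=d(e,-I)-d(e,I),\qquad\Gamma:=\{e:\omega(e)=0\}.$$
The function $\omega$ is continuous, odd and positive on $I$. The set $\Gamma$ is nonempty, compact and symmetric.

Since $N_L(\cdot;S)$ has closed graph, there are $R>0$ and $c\in(0,1)$ such that every unit normal $\xi\in N_L(x;S)$ with $x\in S\cap\mathbb B_R(a)$ satisfies
$$\omega(e)>0\quad\text{if } |e|=1,\ \langle e,\xi\rangle>0,\ d(e,\mathbb R\xi)\le c,\tag{7}$$
and therefore
$$d(e,\mathbb R\xi)>c\quad\text{for all }e\in\Gamma.\tag{8}$$

Fix a closed topological disc $D\subset S\cap\mathbb B_{R/2}(a)$ of diameter less than $cR/2$. Choose it so that its interior $D^\circ:=D\setminus\partial D$ is open in $S$, where $\partial D$ is the boundary circle.

Write $u_e:=\langle e,\cdot\rangle$. For $e\in\Gamma$, an **$e$-arm** from $x\in D^\circ$ is a $(1/c)$-Lipschitz path $\gamma$ in $D$ that starts at $x$, ends on $\partial D$, and satisfies $u_e(\gamma(t))=u_e(x)+t$. Two properties will be used repeatedly.

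- If $x_j\to x\in D^\circ$ and $e_j\to e$, then $e_j$-arms from $x_j$ have a subsequence converging to an $e$-arm from $x$, by the Arzelà–Ascoli theorem.
- If $|e'-e|<c$, then $u_{e'}$ increases strictly along every $e$-arm.

**Lemma 4.1.** *For all $x\in D^\circ$ and $e\in\Gamma$ there is an $e$-arm from $x$.*

*Proof.* Let $y\in S$ and $h>0$ satisfy $|y-a|+h/c\le R$. A minimizer $z$ of
$$|u_e(z)-u_e(y)-h|+c|z-y|$$
over $S$ satisfies $|z-y|\le h/c$. If the first term were nonzero, Fermat's rule would place $e$ or $-e$ within distance $c$ of $N_L(z;S)$, contrary to (8). So $u_e(z)=u_e(y)+h$.

Iterate this step from $x$, interpolate linearly, and let $h\to0$. We obtain a $(1/c)$-Lipschitz path $\gamma:[0,cR/2]\to S$ with $u_e(\gamma(t))=u_e(x)+t$. It leaves $D$, and we stop it when it first meets $\partial D$. □

Call $x\in D^\circ$ a **saddle** if, for some $e\in\Gamma$, it has two $e$-arms and two $(-e)$-arms whose endpoints alternate on $\partial D$.

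**Lemma 4.2.** *The saddles have no accumulation point in $D^\circ$.*

*Proof.* Suppose that distinct saddles $x_j$ converge to $x\in D^\circ$. We may assume that their directions $e_j$ converge to $e$. We may also assume that their cyclically ordered endpoints converge to $z^1,\dots,z^4$, where odd indices belong to the $e_j$-arms. Then
$$u_e(z^1),\,u_e(z^3)>u_e(x)>u_e(z^2),\,u_e(z^4).$$
Neighboring limits are therefore distinct. The cyclic order then forces all four limits to be distinct.

For large $j$, prolong the two $e_j$-arms along short arcs of $\partial D$ to get a path $P_j$ from $z^1$ to $z^3$. On this path, $u_e\ge u_e(x_j)$, with equality only at $x_j$. Similarly we get a path $Q_j$ from $z^2$ to $z^4$ on which $u_e\le u_e(x_j)$, with equality only at $x_j$.

Choose large $j\ne l$ with $u_e(x_j)\ge u_e(x_l)$. The paths $P_j$ and $Q_l$ lie in a disc and have alternating endpoints, so they meet. A common point must equal both $x_j$ and $x_l$, a contradiction. □

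In Lemmas 4.3–4.6 let $m=3$. By Lemma 4.2 and (T3), there are $x_0\in D^\circ$ and an open neighborhood $W$ of $x_0$ with these properties: $S\cap W$ lies in $D^\circ$ and contains no saddle, and $W\setminus S$ has two components $U,V$, each with $S\cap W$ in its closure.

**Lemma 4.3.** *Let points $x_j,y_j\in S$ converge to $x\in S\cap W$. Let $e_j\to e$ in $\Gamma$ and $t_j\to u_e(x)$, and suppose $u_{e_j}(x_j),u_{e_j}(y_j)\ge t_j$. Given a neighborhood $D'$ of $x$ in $S$, for infinitely many $j$ there is a path in $D'$ from $x_j$ to $y_j$ on which $u_{e_j}>t_j$, except possibly at its ends.*

*Proof.* Put $t=u_e(x)$. Along a subsequence, $e_j$-arms from $x_j$ and $y_j$ converge to $e$-arms $\beta,\beta'$ from $x$. Stop these at their first points on $\partial D$.

It suffices to join $\beta$ to $\beta'$ by a path in $S\cap\{u_e>t\}$ arbitrarily near $x$. Indeed, such a path lies in $\{u_{e_j}>t_j\}$ for large $j$. Short paths in $S$ then connect its ends to the approximating arms.

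If $\beta,\beta'$ meet at arbitrarily small positive times, a constant path suffices. Otherwise there are two cases.

*They have a first positive meeting time.* Their initial parts form a Jordan curve on which $u_e\ge t$. Inside this curve $u_e>t$, because a $(-e)$-arm from an inside point with $u_e\le t$ could not leave.

*They meet only at $x$.* Then they form a crosscut which divides $D$ into two parts. Suppose that both parts contain points with $u_e\le t$ arbitrarily near $x$. The $(-e)$-arms from these points avoid the crosscut, and their limits make $x$ a saddle. This is excluded, so $u_e>t$ near $x$ in one of the parts.

In both cases there is a Jordan domain, bounded near $x$ by $\beta\cup\beta'$, in which $u_e>t$ near $x$. The Schoenflies theorem gives the required path. □

A **slice** is a set $L=S\cap W\cap H$, where $H=\{u_e=t\}$ and $e\in\Gamma$.

**Lemma 4.4.** (a) *For every compact $Q\subset W$ and $\eta>0$ there is $\delta>0$ with the following property. Any two distinct points of $Q$ that lie on one slice at distance less than $\delta$ are joined in that slice by an arc of diameter less than $\eta$.*

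(b) *Every slice is a one-dimensional manifold without boundary and without circles. In its plane, it has $U$ on one side and $V$ on the other.*

*Proof.* (a) We first prove the statement with continua in place of arcs. If this fails, there are a closed disc neighborhood $D'\subset S\cap W$ of a point $x$, slices $L_j\subset\{u_{e_j}=t_j\}$, and points $x_j,y_j\to x$ in different components of $L_j\cap D'$.

Split $L_j\cap D'$ into two disjoint compact sets containing $x_j$ and $y_j$, respectively. The points of $D'$ equidistant from these two sets separate $x_j$ from $y_j$. By (T1), a connected subset of $D'\setminus L_j$ also separates them. After changing the signs of $e_j$ and $t_j$ if necessary, $u_{e_j}<t_j$ on that subset. Along a subsequence this contradicts Lemma 4.3.

Slices are therefore locally connected, and (T2) replaces continua by arcs.

(b) A circle in $L$ would enclose a point of $D$. Either its $e$-arm or its $(-e)$-arm could not cross the circle, which is impossible.

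Suppose that $L$ contains a simple triod with center $x$. The triod cuts a small disc neighborhood of $x$ in $S$ into three sectors. By Lemma 4.1, each sector contains points with $u_e\ne t$ arbitrarily near $x$. Two sectors contain such points with the same sign of $u_e-t$, again contradicting Lemma 4.3. By (T2), $L$ is locally a point or an arc.

Finally, let $x\in L$, and let $W'\subset W$ be a neighborhood of $x$ as in (T3). The components of $W'\setminus S$ must be $U\cap W'$ and $V\cap W'$. By Lemma 4.1, $S\cap W'$ has points on both sides of $H$. So do these two connected sets, and hence both meet $H$.

Thus $U\cap H$ and $V\cap H$ both accumulate at $x$. By the Schoenflies theorem in $H$, the point $x$ is neither isolated in $L$ nor an endpoint, and the two local sides are as claimed. □

Each component of a slice is a copy of $\mathbb R$ that is closed in $W$. Both of its ends therefore leave every compact subset of $W$.

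Orient $H$ by declaring $(v_1,v_2)$ positive when $\langle v_1\times v_2,e\rangle>0$. Orient the slice so that $V$ lies on its left. By Lemma 4.4(a), $x_0$ has a connected open neighborhood $O$ in $S\cap W$ that meets at most one component of each slice. On
$$\mathcal T:=\{(x,y,e):x,y\in O,\ x\ne y,\ e\in\Gamma,\ \langle e,y-x\rangle=0\}$$
define $\sigma(x,y,e)=1$ if $x$ precedes $y$ on their oriented slice, and $\sigma(x,y,e)=-1$ otherwise.

**Lemma 4.5.** *The function $\sigma$ is continuous on $\mathcal T$.*

*Proof.* Let $(x_j,y_j,e_j)\to(x,y,e)$ in $\mathcal T$. Exchanging the two points if necessary, assume $\sigma(x,y,e)=1$. The Schoenflies theorem gives an orientation-preserving embedding
$$\Phi:[-3,3]\times[-1,1]\to H\cap W$$
with $\Phi(-1,0)=x$ and $\Phi(1,0)=y$, such that $\Phi(s,\tau)$ lies in $V$, $S$ or $U$ according as $\tau>0$, $\tau=0$ or $\tau<0$.

Compose $\Phi$ with direct similarities, tending to the identity, that carry $x$, $y$ and the direction $e$ to $x_j$, $y_j$ and $e_j$. Call the resulting maps $\Phi_j$, and put $L_j':=\Phi_j^{-1}(S)$.

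For large $j$, the top side of the rectangle is mapped into $V$ and the bottom side into $U$. So $L_j'$ meets every vertical segment. Also $\sup_{L_j'}|\tau|\to0$. By Lemma 4.4(a), there is $\delta>0$ such that the following holds for large $j$:

$(*)$ Two distinct points of $L_j'$ with $|s|\le2$, whose abscissas differ by at most $\delta$, are joined in $L_j'$ by an arc of diameter less than $1/2$.

Chaining such arcs gives a crosscut $\lambda\subset L_j'$ of $[-2,2]\times[-1,1]$, running from its left side to its right side. By $(*)$, every point of $L_j'$ with $|s|\le1$ is joined to $\lambda$ by an arc that avoids the ends of $\lambda$. Since slices are one-dimensional manifolds, every such point lies on $\lambda$.

On $\lambda$, the point $(-1,0)$ precedes $(1,0)$. Otherwise the unique arc between two points of abscissa $-1$ would pass through $(1,0)$, contrary to $(*)$.

Descend vertically from $(0,1)$ to the first point of $L_j'$. Apart from its end, this segment is mapped into $V$. It reaches $\lambda$ from the upper part of the rectangle, which is the left side of $\lambda$. Hence $\sigma(x_j,y_j,e_j)=1$. □

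The sign $\sigma$ can be computed at suitable pairs of points touched from one side of $S$.

**Lemma 4.6.** *For each $\kappa\in\{1,-1\}$ there are distinct $x,y\in O$ and a unit vector $\xi\in\widehat N(x;S)$ such that $v:=y-x$ satisfies $|\langle\xi,v\rangle|<c|v|$ and*
$$\sigma(x,y,e)=\kappa\operatorname{sign}\langle v\times\xi,e\rangle\quad\text{for all }e\in\Gamma\cap v^\perp.\tag{9}$$

*Proof.* We treat $\kappa=1$ using $V$. The same argument with $U$ gives $\kappa=-1$.

*Choice of the points.* Put $F=\mathbb R^3\setminus V$, and let $\mathcal N$ be the set of unit regular normals to $F$ at points of $O$. Projecting a point of $V$ near $x_0$ onto $F$ shows that $\mathcal N\ne\emptyset$. These vectors are also normal to $S\subset F$, so $\mathcal N$ misses $\Gamma$ by (8).

Since the sphere is connected, there is $\xi\in\mathcal N$ such that some unit vector $\nu$ with $|\nu-\xi|\le c$ does not belong to $\mathcal N$. Let $\xi\in\widehat N(x;F)$, with $x\in O$.

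Consider the Bishop–Phelps cone $P:=\{z:\langle\xi,z\rangle\ge c|z|\}$. Choose a ball $\mathbb B=\mathbb B_{2r}(x)\subset W$ with
$$S\cap\mathbb B\subset O,\qquad F\cap\mathbb B\cap(x+P)=\{x\}.$$
Call $z\in F\cap\mathbb B$ *maximal* if $F\cap\mathbb B\cap(z+P)=\{z\}$.

For $z\in F\cap\mathbb B$, any maximizer $z'$ of $u_\xi$ over $F\cap\mathbb B\cap(z+P)$ is maximal. By compactness, $z'\to x$ as $z\to x$. If $x$ were isolated among the maximal points, we would have $x-z\in P$ for all $z\in F$ near $x$. This gives $\langle\nu,z-x\rangle\le0$, and thus $\nu\in\mathcal N$, a contradiction.

So there are maximal points $y\ne x$ arbitrarily near $x$. They lie on the boundary of $V$, hence in $O$. Neither $v=y-x$ nor $-v$ belongs to $P$, so $|\langle\xi,v\rangle|<c|v|$.

*Computation of the sign.* For $e\in\Gamma\cap v^\perp$, let $n$ be the normalized projection of $\xi$ onto $e^\perp$. By (8) and compactness of $\Gamma$,
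$$\langle\xi,n\rangle=d(e,\mathbb R\xi)\ge c'>c,$$
where $c'$ is independent of $e$ and $y$. In particular, $v$ and $n$ are linearly independent.

Take $y$ so close to $x$ that the following hold for all these $e$.

- The polygon $y\to y+rn\to x+rn\to x$ lies in $\mathbb B\cap\big((x+P)\cup(y+P)\big)$. By maximality it lies in $V$, apart from its ends.
- The slice arc $\lambda$ from $x$ to $y$ has diameter less than $r/4$. This is possible by Lemma 4.4(a).

The arc $\lambda$ followed by the polygon is a Jordan curve $J\subset H\cap\mathbb B$. Replacing $\lambda$ by the segment $[x,y]$ does not change the winding number about $x+(v+rn)/2$. Hence $J$ is positively oriented exactly when $\langle v\times n,e\rangle>0$, that is, when $\langle v\times\xi,e\rangle>0$.

Every point of the slice outside $\lambda$ lies on a half-arc that avoids $J$ and leaves $\mathbb B$. Thus the inside of $J$ misses $S$. It is connected and adjacent to the polygon, so it lies in $V$. Therefore $V$ is on the left of $\lambda$ exactly when $J$ is positively oriented. This proves (9). □

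**Theorem 4.7.** *Let $S\subset\mathbb R^m$ be closed. Suppose that $a\in S$ has a neighborhood in $S$ homeomorphic to $\mathbb R^q$, where $q\in\{1,2\}$ and $q<m$. Then $N_L(a;S)$ contains a line.*

*Proof.* The case $q=1$ follows from the case $q=2$ applied to $S\times\mathbb R$. Let $q=2$, and suppose that there is no line.

*Case $m=3$.* Let $X=\{(x,y)\in O\times O:x\ne y\}$. This set is path connected, since $O$ is a connected surface. The set $\mathcal T$ is closed in $X\times\mathbb S^2$. By Lemma 4.5 and Tietze's theorem, $\sigma$ extends to a continuous real function $\tilde\sigma$ on $X\times\mathbb S^2$. The maps
$$F_{x,y}(e):=\big(\omega(e),\ \langle y-x,e\rangle,\ \tilde\sigma(x,y,e)\big)$$
send $\mathbb S^2$ into $\mathbb R^3\setminus\{0\}$. Their degree is therefore independent of $(x,y)\in X$.

Take $x,y,\xi,v$ from Lemma 4.6. Let $\xi'$ be the normalized projection of $\xi$ onto $v^\perp$. Then $\langle\xi',\xi\rangle>0$ and $d(\xi',\mathbb R\xi)=|\langle\xi,v\rangle|/|v|<c$. Hence $\omega(\xi')>0$ by (7).

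By (9), we can deform the third component of $F_{x,y}$ linearly into $\kappa\langle v\times\xi,e\rangle$ without creating a zero. The last two components then vanish simultaneously only at $e=\pm\xi'$. Since $\omega$ is odd, we can next deform the first component linearly into $\langle\xi',e\rangle$, again without creating a zero.

We arrive at a linear map with determinant $\kappa\langle\xi'\times v,\,v\times\xi\rangle$, whose sign is $-\kappa$. So the degree equals both $-1$ and $1$, a contradiction.

*Case $m\ge4$.* Identify $\partial D$ with the unit circle. By Lemma 4.2, we can fix $x\in D^\circ$ which is not a saddle. For $e\in\Gamma$, let $E(e)$ be the set of endpoints of $e$-arms from $x$. The mapping $E$ has closed graph and nonempty values.

The compact sets $E(e)$ and $E(-e)$ are disjoint and do not alternate, so a line separates them strictly. A partition of unity gives a continuous $w:\Gamma\to\mathbb R^2$ with
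$$\langle w(e),p-p'\rangle>0\qquad\text{for }p\in E(e),\ p'\in E(-e).$$
In particular, $w(e)\ne w(-e)$. Extend $w$ continuously to the sphere. Then $e\mapsto(\omega(e),w(e)-w(-e))$ is an odd map from $\mathbb S^{m-1}$ into $\mathbb R^3\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. □

The theorem provides a line. Unlike Theorem 3.1, it does not assert that the two halves of the line come from different sides of a boundary.

**Corollary 4.8.** *Let $A\subset\mathbb R^m$ be closed. The cone $N_L(a;\operatorname{bd}A)$ contains a line at every $a\in\operatorname{bd}A$ in each of these cases:*

(i) *$m\in\{2,3\}$ and $\operatorname{bd}A$ is a topological hypersurface;*

(ii) *$m=4$, $A$ is a cone, and $\operatorname{bd}A\cap\mathbb S^3$ is a nonempty topological surface.*

*Proof.* Case (i) is Theorem 4.7. In case (ii), first let $a\ne0$, and let $S$ be the section of $\operatorname{bd}A$ by $a+a^\perp$. Near $a$, this is a surface in a three-dimensional space. The local diffeomorphism $(z,t)\mapsto tz$ identifies its normal cone in that space with $N_L(a;\operatorname{bd}A)$, so Theorem 4.7 applies. For the apex, scaling gives $N_L(a;\operatorname{bd}A)\subseteq N_L(0;\operatorname{bd}A)$. □

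The next example shows that solidity cannot replace the manifold hypothesis. It also shows that (1) cannot be weakened to $A+[0,\infty)k\subseteq A$ in Theorem 3.1.

**Example 4.9.** Let $G$ be the Sierpiński gasket, and let $g\in G$ be interior to the initial triangle. The holes are positively homothetic open equilateral triangles, with inner unit normals $n_1,n_2,n_3$. A disc in a hole can touch it only along a side. Therefore
$$N_L(g;G)=\mathbb R_+n_1\cup\mathbb R_+n_2\cup\mathbb R_+n_3,$$
which contains no line.

Let $A_0$ be the union of $G$ and the holes of odd generation. It is the closure of its interior, and $\operatorname{bd}A_0=G$. The set $A=A_0\times[0,\infty)$ satisfies $A+[0,\infty)k\subseteq A$ for $k=(0,0,1)$, yet its boundary has no normal line at $(g,1)$.

Finite dimensionality is needed even under (1).

**Example 4.10.** On $\ell_2$, with unit vectors $e_i$, define the continuous function
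$$\theta(x)=\sum_{i\ge1}\max\{-2^{-i},\min\{x_i,2^{-i}\}\}.$$
Let $A=\operatorname{epi}\theta$ and $k=(0,1)$. If $\|x\|<2^{-n}$, the graph contains segments centered at $(x,\theta(x))$ in the directions $(e_i,1)$, $i\le n$. Every limiting normal at the origin is thus orthogonal to all $(e_i,1)$. Hence $N_L(0;\operatorname{bd}A)=\{0\}$.

At $x=2^{-n}(e_1+\dots+e_n)$ we have $\theta(x)/\|x\|=\sqrt n$. So $\varphi_{A,k}(x,s)=s+\theta(-x)$ is not Lipschitz around the origin. In infinite dimensions, [1, Corollary 3.3] therefore needs an additional hypothesis, such as the normal compactness conditions of [11].

## 5 An application to location problems

Let the components of $f:\mathbb R^n\to\mathbb R^m$ be signed distances $\pm\|x-a^i\|_{(i)}$ to given facilities, measured in arbitrary norms. In [1, Section 5], solutions are studied as minimizers of a scalarization $\psi$. This is either a weighted sum of the components or $\varphi_{A,k}(f(\cdot)-f(\bar x))$.

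The sum and chain rules give a set $M\supseteq\partial_L\psi(\bar x)$ and the necessary condition $0\in M$. Theorem 3.4 strengthens any condition of this form.

**Corollary 5.1.** *Let $\psi$ be Lipschitz around a local minimizer $\bar x\in\mathbb R^n$, and let $M\supseteq\partial_L\psi(\bar x)$. Then $0\in M$, and the connected component $M_0$ of $M$ containing $0$ satisfies*
$$0\in\operatorname{conv}\big(M_0\cap\overline\nabla\psi(\bar x)\big).\tag{10}$$

*Proof.* We have $0\in\partial_L\psi(\bar x)$, and the component of this set containing $0$ lies in $M_0$. Apply Corollary 3.5(b). □

Condition (10) can exclude points that satisfy both $0\in M$ and Clarke stationarity.

**Example 5.2.** In the plane let
$$\psi(x)=2\|x-(1,1)\|_1+2\|x+(1,1)\|_1-\|x-(0,1)\|_1-\|x+(0,1)\|_1.$$
At $\bar x=0$, the estimate in [1, Corollary 5.5] is $M=\{-2,0,2\}\times\{0\}$, and $\overline\nabla\psi(0)=\{(\pm2,0)\}$. Both earlier tests are passed. However, $M_0=\{0\}$ contains no limit of gradients, so (10) fails.

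## Conclusions

For a finite-dimensional domination set satisfying (1), the lines in the normal cone to its boundary decide Lipschitz continuity of the scalarization function. If that function is differentiable almost everywhere, they contain all its locally extreme subgradients. On curves and surfaces, a normal line exists for topological reasons alone.

We have not decided whether every topological hypersurface of $\mathbb R^m$, $m\ge4$, has a normal line. Theorem 3.1 settles continuous graphs, and Corollary 4.8 settles cones over surfaces in $\mathbb R^4$. The crossing argument of Lemma 4.2 is specific to two-dimensional manifolds.
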